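# Code generator matrices as optimal conditioners for weakly dependent sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a fixed code generator matrix is an asymptotically optimal conditioner for a random number generator (RNG) whose symbols depend weakly on one another. The sources are all distributions on $\mathbb F_q^n$ in which each symbol, given the others, has bias at most $\varepsilon<1$ and Dobrushin influences summing to at most a constant $\alpha$. For every rate below the Shannon limit of this class, we construct matrices whose output is within $O(1/n)$ of uniform, in total variation, for every source in the class. No function, linear or not, can exceed that limit or improve the order of the error. The construction rests on a bound, valid for every linear code, in terms of its weight distribution and the mean influence. We also show that almost every sequence of matrices of rate $R$ conditions, simultaneously, all stationary ergodic sources with finite energy and entropy rate above $R$.

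## 1. Introduction

Our aim is to determine what one fixed generator matrix $G$, used without a seed, can achieve when the symbols of an entropy source $X$ are not independent. We measure the quality of the output $Y=GX$ by its total variation distance $\mathrm{TVD}(Y,U)$ from a uniform vector $U$.

For independent symbols, bounds in terms of the minimum distance and the weight distribution were given by Lacharme [1] and by Tomasi, Meneghetti and Sala [2], and sharpened in [3, 4]. They rely on the factorisation of the spectrum of $X$, which dependence destroys. Some restriction on the dependence is unavoidable. If one knows only that each bit has bounded bias given all the others, then not even one nearly uniform bit can be extracted [5, 6], although the source can be condensed [7]. The closest earlier result we know is that of Zhou and Bruck [8], who treat hidden Markov sources with bias at most $\varepsilon$ given the surrounding hidden states. They show that codes with binomial weight distribution condition these sources at rates below $\log_2(2/(1+\sqrt\varepsilon))$. Non-linear methods reach the entropy rate for finite-memory sources [9], and for stationary ergodic sources under a per-symbol criterion of uniformity [10]. The present work replaces independence by a bound on the influence of one symbol on another, in the sense of Dobrushin [11]. This requires no stationarity, no bounded memory and no knowledge of which symbols interact, and the total influence need not be less than one.

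In Section 2 we define influences and relate them to the Fourier transform of the output. In Section 3 we bound $\mathrm{TVD}(GX,U)$ for any specified code; when the relative distance exceeds an explicit threshold, the bound is a constant times the mean influence, plus an exponentially small term. Section 4 develops entropy estimates for random matrices. We use them in Section 5 to treat stationary sources and to prove our main result, Theorem 3: for sources of bounded conditional bias and bounded total influence, generator matrices attain every rate below the Shannon limit with error $O(1/n)$. Section 6 shows that non-linear conditioners can do no better.

## 2. Total variation distance and influence

Let $q$ be a prime power. Source symbols lie in $\Sigma=\mathbb F_q^b$; the case $b>1$ is needed only in the proof of Theorem 3. For a random vector $X\in\Sigma^n$ with positive mass function, let $\pi_i^x$ be the law of $X(i)$ given that $X(j)=x(j)$ for all $j\ne i$.

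**Definition 1.** The source $X$ has *conditional bias* at most $\varepsilon\in(0,1)$ if $\pi_i^x(a)\ge(1-\varepsilon)/|\Sigma|$ for all $i,x,a$.

For bits this says that $|\pi_i^x(1)-\pi_i^x(0)|\le\varepsilon$. Let $X^{[j]}$ be obtained from $X$ by redrawing coordinate $j$ from $\pi_j^X$. The pair $(X,X^{[j]})$ is exchangeable; we use it as in Stein's method [12].

**Definition 2.** The *influence* of $j$ on $i$ and the *mean influence* of order $p\in\{1,2\}$ are
$$\Delta_{ij}=\mathrm{TVD}\big(\pi_i^X,\pi_i^{X^{[j]}}\big),\qquad J_p=\frac1{n^2}\sum_{i,j}\big(\mathbb E\,\Delta_{ij}^p\big)^{1/p}.$$
The Dobrushin coefficient $\Gamma_{ij}$ is the maximum of $\mathrm{TVD}(\pi_i^x,\pi_i^{x'})$ over $x,x'$ differing only at $j$. We write $\mathcal D_n(\varepsilon,\alpha)$ for the class of sources on $\mathbb F_q^n$ with conditional bias at most $\varepsilon$ and $\sum_j\Gamma_{ij}\le\alpha$ for every $i$.

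In this class $J_1\le J_2\le\alpha/n$. Conditioning on some coordinates leaves a shorter source with the same parameters $\varepsilon,\alpha$.

Write $Gx=\sum_iG_ix(i)$, where the $G_i$ are $k\times b$ blocks and $G$ has rank $k\geq1$. The weight of a codeword $\mathbf u^TG$ is the number of $i$ with $\mathbf u^TG_i\ne0$. Let $d$ be the minimum distance and $\{A_l\}$ the weight distribution, and put
$$A(\theta)=\sum_{0\le l<\theta n}A_l .$$

For functions $\psi$ on $\mathbb F_q^k$, the mean $\langle\psi\rangle$ and the norms $\|\psi\|_p$ refer to the uniform probability measure. Let $M_i\psi(y)$ be the average of $\psi(y+G_ia)$ over $a\in\Sigma$. The operator $M_i$ fixes the additive character indexed by $\mathbf u$ if $\mathbf u^TG_i=0$, and annihilates it otherwise. Hence
$$\mathcal E(\psi):=\frac1n\sum_i\|\psi-M_i\psi\|_2^2=\sum_{\mathbf u}\frac{w(\mathbf u^TG)}n\,|\hat\psi(\mathbf u)|^2. \tag{1}$$

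**Lemma 1.** For $0<\theta\le1$,
$$\mathcal E(\psi)\ge\theta\big(\|\psi\|_2^2-A(\theta)\|\psi\|_1^2\big). \tag{2}$$
Moreover, every random vector $Y\in\mathbb F_q^k$ satisfies
$$\mathrm{TVD}(Y,U)^2\le\frac1{d\,|\Sigma|}\sum_{i}\sum_{a\in\Sigma}\mathrm{TVD}(Y+G_ia,Y). \tag{3}$$

*Proof.* Inequality (2) follows from (1) and $|\hat\psi(\mathbf u)|\le\|\psi\|_1$. For (3), let $f$ be the density of $Y$ and take $\psi=\sqrt f$ and $\theta=d/n$, so that $A(\theta)=1$. By Cauchy–Schwarz, $\mathrm{TVD}(Y,U)^2\le1-\|\psi\|_1^2$. Also, $\|\psi-M_i\psi\|_2^2$ is the average over $a$ of $\frac12\|\psi(\cdot+G_ia)-\psi\|_2^2$, and this quantity is at most $\mathrm{TVD}(Y+G_ia,Y)$. ∎

**Definition 3.** The pair $(X,G)$ has *roughness* at most $\theta_0$ if the following holds for all $i,x$. When $a\sim\pi_i^x$, the density $z$ of $G_ia$ relative to the uniform law on $G_i\Sigma$ satisfies $(\operatorname{avg}\sqrt z)^2\ge1-\theta_0$.

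For $\Sigma=\mathbb F_q$, the laws allowed by Definition 1 form a simplex, and a concave function on it is least at a vertex. The roughness is therefore always at most
$$\theta_q(\varepsilon)=1-\left(\frac{\sqrt{1+(q-1)\varepsilon}+(q-1)\sqrt{1-\varepsilon}}q\right)^2<1-\frac1q .$$
In particular $\theta_2(\varepsilon)=(1-\sqrt{1-\varepsilon^2})/2$.

For the rest of this section, suppose that the conditional bias is at most $\varepsilon$ and the roughness at most $\theta_0$. Fix $\theta\in(\theta_0,1]$ and put $A=A(\theta)$. Here and in Section 3, $K$ denotes constants depending only on $|\Sigma|,\varepsilon,\theta_0,\theta$, whose value may change from line to line.

We compare $X$ with a source that contains independent noise. Put $\rho=(1+\varepsilon)/2$ and $L=2|\Sigma|/(1-\varepsilon)$, and write
$$\pi_i^x=\rho\,\nu_i^x+\frac{1-\rho}{|\Sigma|}.$$
Then $\nu_i^x$ is a probability vector with $\rho\,\nu_i^x\ge1/L$. For a set $T$ of coordinates let $P_T^x=\bigotimes_{i\in T}\nu_i^x$. Comparing the factors one at a time gives
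$$P_T^{x'}(v)\ge\Big(1-L\sum_{i\in T}\mathrm{TVD}(\pi_i^x,\pi_i^{x'})\Big)P_T^x(v). \tag{4}$$

Let $[x,v]$ be the vector equal to $v$ on $T$ and to $x$ elsewhere. Define $V_T=[X,v]$, where $v\sim P_T^X$ given $X$. For a function $\varphi$ with $|\varphi|\le1$, put
$$N_T=\prod_{i\in T}\big(\rho+(1-\rho)M_i\big),\qquad m(T)=\mathbb E\,(N_T\varphi)(GV_T).$$
Thus $m(T)$ is the expectation of $\varphi\circ G$ after the coordinates in $T$ have been redrawn independently from the laws $\pi_i^X$. In particular $m(\emptyset)=\mathbb E\,\varphi(GX)$.

**Lemma 2.** For $l\notin T$ and $\zeta=M_l|N_T\varphi|$,
$$|m(T\cup\{l\})-m(T)|\le2|\Sigma|L\sum_{i\in T}\mathbb E\big[\Delta_{il}\,\zeta(GV_T)\big],$$
where $V_T$ and $X^{[l]}$ are independent given $X$.

*Proof.* Put $X'=X^{[l]}$. Since $X'$ has the law of $X$,
$$m(T\cup\{l\})-m(T)=\mathbb E\sum_v\big(P_T^X(v)-P_T^{X'}(v)\big)\,(N_T\varphi)(G[X',v]).$$
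By (4), $|P_T^X-P_T^{X'}|\le L\big(\sum_{i\in T}\Delta_{il}\big)(P_T^X+P_T^{X'})$. Moreover $|N_T\varphi|\le|\Sigma|\,\zeta$ and $\zeta(G[X',v])=\zeta(G[X,v])$. The two resulting terms are equal by exchangeability. ∎

We next show that $GV_T$ cannot concentrate on a small set. The use of (1) for this purpose follows the spectral proofs of the linear programming bound in [13, 14]. Put $r_i=\frac1n\sum_j(\mathbb E\,\Delta_{ij}^p)^{1/p}$ and $r(T)=\sum_{i\in T}r_i$.

**Lemma 3.** There is $\kappa\in(0,1/4)$, depending only on $|\Sigma|,\varepsilon,\theta_0,\theta$, such that
$$\mathbb E\,\zeta(GV_T)\le\lambda\langle\zeta\rangle+K\big(A\lambda^{-\kappa}+r(T)^p\big)$$
whenever $|T|\le\kappa n/2$, $\lambda>0$, $0\le\zeta\le1$ and $p\in\{1,2\}$.

*Proof.* Choose $\kappa$ so small that $\theta'=1-(1-2\kappa)L^{-\kappa}(1-\theta_0)$ satisfies $\theta'+\kappa<\theta$. Let $f$ be the density of $GV_T$ and put
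$$F=f\cdot\min\{1,(f/\lambda)^\kappa\}.$$
Since $\langle\zeta f\rangle\le\lambda\langle\zeta\rangle+\langle F\rangle$, it suffices to bound $\langle F\rangle$.

Put $D_j=\sum_{i\in T}\Delta_{ij}$. Call $j$ *ordinary* if $j\notin T$ and $(\mathbb E D_j^p)^{1/p}\le2r(T)/\kappa$. By Markov's inequality, at most $\kappa n$ coordinates are not ordinary.

Fix an ordinary $j$. Let $\tilde f$ be the density of $G[X^{[j]},v]$, where $v\sim P_T^X$. If $v$ were drawn from $P_T^{X^{[j]}}$ instead, the density would be $f$. Applying (4) on the event $LD_j\le\kappa$ therefore gives
$$f\ge(1-\kappa)\tilde f-e,\qquad e\ge0,\qquad\langle e\rangle=\mathbb P(LD_j>\kappa)\le K\,r(T)^p .$$

Consider one coset of $G_j\Sigma$. On it $f$ and $\tilde f$ have the same average $\bar f$, because $[X,v]$ and $[X^{[j]},v]$ differ only at $j$. The restriction of $\tilde f$ is a non-negative combination of translates of the densities $z$ in Definition 3. The function $z\mapsto(\operatorname{avg}\sqrt z)^2$ is superadditive, so on this coset
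$$\tilde f\ge(1-\varepsilon)\bar f,\qquad\big(\operatorname{avg}\tilde f^{1/2}\big)^2\ge(1-\theta_0)\bar f .$$

If $\operatorname{avg}e>2\kappa\bar f/L$, the variance of $\sqrt F$ on the coset is at most $\bar f\le K\operatorname{avg}e$. Otherwise $e\le\kappa(1-\varepsilon)\bar f\le\kappa\tilde f$ throughout the coset, and so $f\ge(1-2\kappa)\tilde f$. In this case the values of $f$ lie between $(1-\varepsilon)\bar f/2$ and $|\Sigma|\bar f$, so $\min\{1,(f/\lambda)^\kappa\}$ varies by a factor of at most $L^\kappa$. Consequently $(\operatorname{avg}\sqrt F)^2\ge(1-\theta')\operatorname{avg}F$, and the variance is at most $\theta'\operatorname{avg}F$.

Averaging over cosets gives $\|\sqrt F-M_j\sqrt F\|_2^2\le\theta'\langle F\rangle+K\langle e\rangle$. For coordinates that are not ordinary we use the trivial bound $\langle F\rangle$. Thus
$$\mathcal E(\sqrt F)\le(\theta'+\kappa)\langle F\rangle+K\,r(T)^p .$$
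On the other hand, Jensen's inequality gives $\|\sqrt F\|_1\le\lambda^{-\kappa/2}\langle f^{(1+\kappa)/2}\rangle\le\lambda^{-\kappa/2}$. By (2), $\mathcal E(\sqrt F)\ge\theta(\langle F\rangle-A\lambda^{-\kappa})$. Since $\theta'+\kappa<\theta$, these two inequalities bound $\langle F\rangle$ as required. ∎

## 3. Influence bound on generator matrices as extractors

We now let $T$ grow. The operator $N_T$ damps every non-zero codeword, and Lemmas 2 and 3 control the error made along the way.

**Theorem 1.** Let $G$ generate an $(n,k,d)$ code, let $X$ have conditional bias at most $\varepsilon$, and let $(X,G)$ have roughness at most $\theta_0<\theta\le1$. Put $A=A(\theta)$ and $\jmath_p=(n/d)^2J_p$. There are $K,c>0$, depending only on $|\Sigma|,\varepsilon,\theta_0,\theta$, such that
$$\mathrm{TVD}(GX,U)\le K\big(\jmath_2\log^2(3A)+Ae^{-cd}\big), \tag{5}$$
and, if $0<\jmath_1\le1$,
$$\mathrm{TVD}(GX,U)\le K\big(\jmath_1\log^2(3A/\jmath_1)+Ae^{-cd}\big). \tag{6}$$

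*Proof.* Fix $p$ and write $\jmath=\jmath_p$. For $p=2$ we may assume $\jmath\log^2(3A)\le1$, so $\jmath\le1$ in both cases. Let $\varphi=\mathbf 1_S-\langle\mathbf 1_S\rangle$, with $S$ chosen so that $m(\emptyset)=\mathrm{TVD}(GX,U)$.

Let $I=\{i:r_i\le2nJ_p/d\}$. Since $\sum_ir_i=nJ_p$, at most $d/2$ coordinates lie outside $I$. Hence every non-zero codeword has weight at least $d/2$ on $I$.

For $0\le s\le\kappa/8$, let $T$ contain each element of $I$ independently with probability $s$. The operator $N_T$ multiplies a character by $\rho$ once for each element of $T$ in the support of its codeword. With $\beta=1-\rho^2$, we obtain
$$\begin{aligned}
\mathbb E\,\|N_T\varphi\|_2^2&\le\rho^{-2}(1-\beta s)^{d/2}\le4e^{-\beta sd/2},\\
\mathbb P(|T|>\kappa n/2)&\le2^{-\kappa n/2}\,\mathbb E\,2^{|T|}\le2e^{-\kappa n/5},\\
\mathbb E\,r(T)^p&\le K\big((1+sd)\jmath\big)^p .
\end{aligned}$$
All three estimates remain valid conditionally on $i\in T$ and $l\notin T$, for any given distinct $i,l\in I$.

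Apply Lemma 3 with $\lambda=e^{\beta sd/8}$, and with $\zeta$ equal to $|N_T\varphi|$ or $M_l|N_T\varphi|$. In both cases $\langle\zeta\rangle\le\|N_T\varphi\|_2$. Averaging over $T$, with or without the conditioning, gives
$$\mathbb E\,\zeta(GV_T)\le B(sd),\qquad B(u)=\min\Big\{1,\ KAe^{-c_0u}+K\big((1+u)\jmath\big)^p\Big\}, \tag{7}$$
where $c_0=\kappa\beta/8$.

Let $\bar m(s)=\mathbb E\,m(T)$. By (7), $|\bar m(s)|\le B(sd)$. This function is a polynomial in $s$, with derivative
$$\bar m'(s)=\sum_{l\in I}\mathbb E\big[m(T\cup\{l\})-m(T)\ \big|\ l\notin T\big].$$
In Lemma 2, each $i\in I\setminus\{l\}$ belongs to $T$ with probability $s$. Using $\zeta\le1$ gives $|\bar m'(s)|\le Ksn^2J_1$. Using instead Cauchy–Schwarz, $\zeta^2\le\zeta$ and (7) gives, for $p=2$,
$$|\bar m'(s)|\le Ksn^2J_2\,B(sd)^{1/2}.$$

Integrate up to $s=u/d$, where $u=\min\{\kappa d/8,\ c_0^{-1}\log(A/\jmath)\}$. Then $Ae^{-c_0u}\le\jmath+Ae^{-cd}$ with $c=c_0\kappa/8$. For $p=1$,
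$$\bar m(0)\le B(u)+K\jmath u^2,$$
which proves (6). For $p=2$,
$$\bar m(0)\le B(u)+K\jmath\int_0^uv\,B(v)^{1/2}\,dv\le K\big(Ae^{-cd}+\jmath\log^2(3A)+\jmath^2(1+u)^3\big).$$
Finally, $\jmath(1+u)^3\le K\jmath\big(\log^3(3A)+\log^3(1/\jmath)\big)\le K\log(3A)$, which proves (5). ∎

If only the minimum distance is known, the bound takes a simpler form.

**Corollary 1.** Let $\Sigma=\mathbb F_q$ and $d\ge\theta n$, where $\theta>\theta_q(\varepsilon)$. Every source with conditional bias at most $\varepsilon$ satisfies
$$\mathrm{TVD}(GX,U)\le K\Big(\min\big\{J_2,\ J_1\log^2(3/J_1)\big\}+e^{-cn}\Big).$$

Since $\theta_q(\varepsilon)<1-1/q$, such codes exist with positive rate for every $\varepsilon<1$.

**Corollary 2.** For codes as in Corollary 1, $\mathrm{TVD}(GX,U)$ is:

1. $O(1/n)$ for every Ising source $\mu(\sigma)\propto\exp(\sum_ih_i\sigma_i+\sum_{i<j}\beta_{ij}\sigma_i\sigma_j)$, where $\sigma_i=(-1)^{x(i)}$, provided that $|h_i|+\sum_j|\beta_{ij}|\le\operatorname{artanh}\varepsilon$ for all $i$;
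2. $O(\log^2n/n)$ for every binary source of conditional bias at most $\varepsilon$ in which each $\pi_i^x(1)$ is non-decreasing in $x$;
3. $o(1)$ for $n$ consecutive symbols of any stationary process with $\mathbb P(X(0)=a\mid X(t),t\ne0)\ge(1-\varepsilon)/q$ almost surely, for all $a$.

*Proof.* In case 1 the conditional bias is at most $\varepsilon$ and $\Gamma_{ij}\le|\beta_{ij}|$.

In case 2 put $p_i=\pi_i^X(1)$, and let $s_i$ equal $1/p_i$ if $X(i)=1$ and $-1/(1-p_i)$ otherwise. For any function $g$, $\mathbb E[s_jg(X)]$ is the mean change in $g$ when coordinate $j$ is switched from $0$ to $1$. Since $\partial s_i/\partial p_i\le-1$, monotonicity gives $\mathbb E[s_is_j]\le-\mathbb E\,\Delta_{ij}$ for $i\ne j$. Hence
$$0\le\mathbb E\Big(\sum_is_i\Big)^2\le\frac{4n}{1-\varepsilon^2}-n^2J_1 .$$

In case 3 let $\eta_m$ be the expected total variation distance between the law of $X(0)$ given all other symbols and its law given the other symbols within distance $m$. Martingale convergence gives $\eta_m\to0$. By Jensen's inequality, for $m<i\le n-m$ the law $\pi_i^X$ is on average within $\eta_m$ of the corresponding local law. Thus $\mathbb E\,\Delta_{ij}\le2\eta_m$ when $|i-j|>m$, and so $J_1\to0$. ∎

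## 4. Total variation distance and mutual information

The distance required by Corollary 1 limits the rate. To reach higher rates we use (3), which asks only that $Y$ be nearly invariant under most columns of $G$, and we derive this invariance from entropy estimates.

From now on $\Sigma=\mathbb F_q$ unless stated otherwise. Entropies $H$, mutual informations $I$ and relative entropies are taken to base $q$. Fix $R\in(0,1)$, and put $k=\lceil Rn\rceil$ and $\ell=\lceil n^{2/3}\rceil$.

A *network of degree $D$* is a law of the form
$$Q(x)=\prod_iQ_i\big(x(i)\mid x(S_i)\big),\qquad S_i\subseteq\{1,\dots,i-1\},\quad|S_i|\le D .$$
Consider networks on between $n$ and $2n$ symbols, of degree at most $\log\log n$, in which each transition law is proportional to a vector of integers in $[0,n]$. Let $\mathcal Q_n$ be the set of all conditional laws of the first $n$ symbols of such a network, given the remaining ones. Counting the sets $S_i$ and the transition tables gives $\log|\mathcal Q_n|\le n(\log n)^{O(1)}$.

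**Definition 4.** Fix $\delta>0$ below the Gilbert–Varshamov relative distance for rate $R$. A $k\times n$ matrix $G$ is *regular* if it generates a code of dimension $k$ and distance at least $\delta n$, and
$$Q\{x:\ Gx=y,\ Q(x)\le q^{-k-\ell}\}\le q^{\ell-k}\qquad\text{for all }Q\in\mathcal Q_n,\ y\in\mathbb F_q^k. \tag{8}$$

The next proof uses the counting of independent tuples that is standard in list decoding [15]. See [16] for recent estimates of a related kind.

**Lemma 4.** The probability that a uniformly random $k\times n$ matrix is not regular is summable in $n$.

*Proof.* The condition on dimension and distance fails with exponentially small probability. Fix $Q$ and $y$, and let $Z$ be the sum of $\prod_iQ(x_i)$ over linearly independent $\ell$-tuples in the set in (8). Then $\mathbb EZ\le q^{-k\ell}$. The span of fewer than $\ell$ vectors meets that set in mass at most $q^{-k}$. So if (8) fails, then $Z\ge(q^{\ell-k}-q^{-k})^\ell\ge q^{(\ell-1-k)\ell}$. This has probability at most $q^{-\ell(\ell-1)}$, and a union bound over $Q$ and $y$ completes the proof. ∎

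**Lemma 5.** Fix $D$ and $\gamma\in(0,1)$, and let $G$ be regular. Let $X\in\mathbb F_q^n$ have mass function $\mu$, and let $\xi\in\mathbb F_q^t$ with $t\le\gamma n$. Suppose that the law of $(X,\xi)$ has relative entropy at most $\Lambda$ with respect to a network of degree $D$. Then
$$k-H(GX\mid\xi)\le(1+1/\gamma)\Lambda+n\,\mathbb P\big(\mu(X)>q^{-k-3\gamma n}\big)+o(n),$$
where the last term depends only on $q,D,\gamma$.

*Proof.* Replace each transition law $\pi$ of the network by the law proportional to $\lceil n\pi\rceil$, which is at least $\pi/(1+q/n)$. This increases $\Lambda$ by $O(1)$. Call the new network $Q$ and the true joint law $P$. For large $n$, the laws $Q(\cdot\mid\xi)$ belong to $\mathcal Q_n$.

Let $E$ be the event $Q(X\mid\xi)\le q^{-k-\ell}$. Let $\tilde Y$ equal $GX$ on $E$ and a new symbol off $E$. For each value of $\xi$, apply the data processing inequality to $\tilde Y$ and use (8). Averaging over $\xi$ gives
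$$\Lambda+O(1)\ge(k-\ell)\,\mathbb P(E)-H(\tilde Y\mid\xi)\ge(k-\ell)\,\mathbb P(E)-H(GX\mid\xi)-1 .$$

It remains to bound $\mathbb P(E^c)$. Consider the inequalities
$$Q(X,\xi)\le q^\ell P(X,\xi),\qquad P(\xi)\ge q^{-t-\ell},\qquad Q(\xi)\ge q^{-\gamma n}P(\xi).$$
Each of the first two fails with probability at most $q^{-\ell}$. The third fails with probability at most $(\Lambda+O(1))/(\gamma n)$, by Markov's inequality for the positive part of $\log_q(P(\xi)/Q(\xi))$. If all three hold and $\mu(X)\le q^{-k-3\gamma n}$, then $Q(X\mid\xi)\le q^{-k-\gamma n+2\ell}$. For large $n$ this implies $E$. ∎

In $\mathcal D_n(\varepsilon,\alpha)$ a symbol may depend slightly on very many others. We remove this dependence by conditioning on noisy observations, in the spirit of the measure decompositions of [17]. For a random variable $W$, write $\pi_i^{X,W}$ for the law of $X(i)$ given $W$ and the other coordinates.

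**Lemma 6.** For every $\eta>0$ there is $D=D(q,\alpha,\eta)$ with the following property. For each $X\in\mathcal D_n(\varepsilon,\alpha)$ there are a random variable $W$, sets $S_i\not\ni i$ of size at most $D$, and laws $\hat\pi_i\ge(1-\varepsilon)/q$ depending only on $W$ and $X(S_i)$, such that
$$\sum_i\mathbb E\,\mathrm{TVD}(\hat\pi_i,\pi_i^X)\le2\eta n,\qquad\sum_i\mathbb E\,\mathrm{TVD}(\pi_i^{X,W},\pi_i^X)\le\eta n .$$

*Proof.* Put $\sigma=\eta/q$, $\tau_0=1$ and
$$\tau_{r+1}=\min\{\tau_r/2,\ \eta^2\sigma^2q^{-1-\alpha/\tau_r}/\alpha\}.$$
For some $r<\lceil\alpha/\eta\rceil$, the coefficients $\Gamma_{ij}$ lying in $(\tau_{r+1},\tau_r]$ sum to at most $\eta n$. Let $S_i=\{j:\Gamma_{ij}>\tau_r\}$. Then $|S_i|\le\alpha/\tau_r$, which is bounded in terms of $q,\alpha,\eta$.

For each $i$, form a table with one row for each $z\in\mathbb F_q^{S_i}$. This row is $\pi_i^x$, where $x$ equals $z$ on $S_i$, is zero on the coordinates with $\tau_{r+1}<\Gamma_{ij}\le\tau_r$, and equals $X$ elsewhere. Let $W$ consist of all entries of all tables, each perturbed by independent $\mathcal N(0,\sigma^2)$ noise. Let $\hat\pi_i$ be the Euclidean projection of the noisy row $z=X(S_i)$ onto the set of laws that are at least $(1-\varepsilon)/q$.

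The coordinates set to zero contribute at most $\eta n$ to the first sum. The noise contributes at most $nq\sigma/2\le\eta n$.

Changing $X(j)$ moves the vector of all table entries by a Euclidean distance of at most $\omega_j$, where
$$\omega_j^2=q^{1+\alpha/\tau_r}\sum_{i:\,\Gamma_{ij}\le\tau_{r+1}}\Gamma_{ij}^2,\qquad\frac1n\sum_j\omega_j^2\le\eta^2\sigma^2 .$$
It therefore changes the law of $W$ by at most $\omega_j/\sigma$ in total variation. Given the other coordinates, the joint law of $X(j)$ and $W$ is thus within $\omega_j/\sigma$ of the product of its marginals. This says that $\mathbb E\,\mathrm{TVD}(\pi_j^{X,W},\pi_j^X)\le\omega_j/\sigma$, and Cauchy–Schwarz gives the second bound. ∎

To pass from entropy to invariance we use Pinsker's inequality in the following form. For random variables $Y,O,V$ and functions $\varphi,g$ with values in $[0,1]$,
$$\Big|\mathbb E\big[\big(\varphi(Y)-\mathbb E[\varphi(Y)\mid V]\big)\,g(O)\big]\Big|\le\sqrt{I(Y;O\mid V)\log q}. \tag{9}$$

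## 5. Generator matrices at the entropy limit

Let $h_q(\varepsilon)$ be the entropy of the law with one mass $(1+(q-1)\varepsilon)/q$ and $q-1$ masses $(1-\varepsilon)/q$. By concavity, this is the least entropy of a law that is at least $(1-\varepsilon)/q$ everywhere. For bits it is the binary entropy of $(1-\varepsilon)/2$.

A stationary process has *finite energy* [18] if $\mathbb P(X(0)=a\mid X(t),t\ne0)>0$ almost surely for every $a$. An example is any stationary signal plus independent i.i.d. noise of full support, however weak.

**Theorem 2.** Let $G_n$ be a uniformly random $\lceil Rn\rceil\times n$ matrix for each $n$. With probability one, the sequence $(G_n)$ has both of the following properties.

(a) For every stationary ergodic process with finite energy and entropy rate $h>R$, its first $n$ symbols $X$ satisfy $\mathrm{TVD}(G_nX,U)\to0$.

(b) For every $\alpha>0$ and every $\varepsilon$ with $h_q(\varepsilon)>R$, $\mathrm{TVD}(G_nX,U)\to0$ uniformly over $X\in\mathcal D_n(\varepsilon,\alpha)$.

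*Proof.* By Lemma 4, almost surely $G_n$ is regular for all large $n$, and we use nothing else about it. Let $\mathbf g_i$ be its columns and $Y=G_nX$. By (3), it suffices to prove for each $a\in\mathbb F_q$ that
$$\frac1n\sum_i\mathrm{TVD}(Y+a\mathbf g_i,Y)\to0. \tag{10}$$
Put $\varrho_i=\pi_i^X(X(i)-a)/\pi_i^X(X(i))$. In case (a), $\pi_i^X$ here conditions on all other symbols of the infinite process. Since $\pi_i^X$ is positive, every bounded function $\Psi$ satisfies
$$\mathbb E[\Psi(X)\varrho_i]=\mathbb E\,\Psi(X+a\mathbf e_i), \tag{11}$$
where $\mathbf e_i$ is the $i$-th unit vector.

*(a)* Choose $\gamma>0$ with $R+3\gamma<h$, and let $|T|\le\gamma n$. Apply Lemma 5 to $\xi=X(T)$. As the network, take the order-$D$ Markov approximation of the process, followed by copies of the symbols in $T$. Then $\Lambda\le n(h_D-h)+D$, where $h_D$ is the entropy of a symbol given its $D$ predecessors. The probability in Lemma 5 tends to zero by the Shannon–McMillan theorem. Since $h_D\to h$,
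$$I(Y;X(T))\le k-H(Y\mid X(T))=o(n). \tag{12}$$

Fix $m$ and let $O_i=(X(i-m),\dots,X(i+m))$. The function $\mathbb E[\varrho_i\mid O_i]$ is bounded by a constant $K_m$. By martingale convergence it is within $\eta_m$ of $\varrho_i$ in $L^1$, where $\eta_m\to0$.

Split $\{1,\dots,n\}$ into a bounded number of intervals of length at most $\gamma n$. For all but $O(m)$ indices $i$, the window $O_i$ lies inside one interval. Let $V_i$ be the symbols of that interval preceding the window. The chain rule and (12) give $\sum_iI(Y;O_i\mid V_i)=o(n)$.

Let $0\le\varphi\le1$ and $\bar\varphi=\mathbb E[\varphi(Y)\mid V_i]$. As $V_i$ does not contain $X(i)$, (11) gives
$$\mathbb E\,\varphi(Y+a\mathbf g_i)-\mathbb E\,\varphi(Y)=\mathbb E[(\varphi(Y)-\bar\varphi)\varrho_i].$$
By (9), this is at most $\eta_m+K_m\sqrt{I(Y;O_i\mid V_i)\log q}$ in absolute value. Averaging over $i$ and letting first $n$ and then $m$ tend to infinity proves (10).

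*(b)* Choose $\gamma>0$ with $R+5\gamma<h_q(\varepsilon)$. Here $K$ depends only on $q,\varepsilon,\gamma$. With $L=2q/(1-\varepsilon)$ we have $2/L^2\le\varrho_i/L\le1/2$. For $|T|\le\gamma n$, let $\xi=(\xi_i)_{i\in T}$ be bits which, given $X$, are independent with means $\varrho_i/L$. We claim that, uniformly in $X$ and $T$,
$$I(Y;\xi)=o(n). \tag{13}$$

Fix $\eta\in(0,1)$ and apply Lemma 6. We may generate $X$ as follows. Start from a pair $(X',W)$ with the law of $(X,W)$. For $i=1,\dots,n$ in turn, redraw coordinate $i$ from its conditional law given $W$ and the current values of the others. Each intermediate vector, paired with $W$, has the law of $(X,W)$, so the estimates of Lemma 6 apply to it. Let $X$ be the final vector, and generate $\xi$ from $X$.

Condition on $(X',W)$. Replace every conditional law used in this procedure, including those defining $\xi$, by the corresponding $\hat\pi_i$. This gives a network of degree $D+1$ for $(X,\xi)$. Its transition probabilities are bounded below on the values that can occur, so each step has relative entropy at most $K$ times its total variation error. By the chain rule and Lemma 6, the total relative entropy $\Lambda$ has mean at most $K\eta n$.

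Let $\mu$ be the law of $X$ given $(X',W)$. Then $-\log_q\mu(X)$ is a sum of one term for each redrawing. These terms have bounded second moments, and the conditional mean of the $i$-th is the entropy of the law being sampled. Entropy is Hölder continuous with exponent $1/2$, so this conditional mean is at least
$$h_q(\varepsilon)-K\,\mathrm{TVD}(\pi_i^{x,W},\pi_i^x)^{1/2},$$
where $x$ is the current vector. Apply Chebyshev's inequality to the martingale part of the sum and Markov's inequality to these losses. This gives
$$\mathbb P\big(\mu(X)>q^{-k-3\gamma n}\big)\le K\sqrt\eta+o(1).$$
Averaging Lemma 5 over $(X',W)$ now yields
$$I(Y;\xi)\le k-H(Y\mid\xi,X',W)\le K\sqrt\eta\,n+o(n).$$
The law of $(Y,\xi)$ does not depend on $\eta$, so (13) follows.

For $i\in T$ put $V_i=(\xi_j)_{j\in T,\,j<i}$. Let $0\le\varphi\le1$, $\bar\varphi=\mathbb E[\varphi(Y)\mid V_i]$ and $\Psi(x)=\mathbb E[\bar\varphi\mid X=x]$. By (11),
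$$L\,\mathbb E[\varphi(Y)\xi_i]=\mathbb E\,\varphi(Y+a\mathbf g_i),\qquad L\,\mathbb E[\bar\varphi\,\xi_i]=\mathbb E\,\Psi(X+a\mathbf e_i).$$
Changing $x(i)$ changes the conditional mean of $\xi_j$, for $j\ne i$, by at most $K\Gamma_{ji}$. So the last expectation is within $K\sum_{j\in T}\Gamma_{ji}$ of $\mathbb E\,\Psi(X)=\mathbb E\,\varphi(Y)$. By (9),
$$\mathrm{TVD}(Y+a\mathbf g_i,Y)\le K\sqrt{I(Y;\xi_i\mid V_i)}+K\sum_{j\in T}\Gamma_{ji}.$$
Average this over $i\in T$ and over all $T$ of size $\lfloor sn\rfloor$, where $0<s\le\gamma$ is fixed. By (13) and the chain rule, the left side of (10) is at most $o(1)+Ks\alpha$. Since $s$ is arbitrary, (10) follows. ∎

Theorem 2 reaches the entropy limit but gives no useful error bound. We now use it at one fixed length, and let Theorem 1 reduce the error.

**Theorem 3.** Fix $q$, $\varepsilon\in(0,1)$, $\alpha>0$ and $0<R<h_q(\varepsilon)$. There are a constant $K$ and generator matrices $G_n$ with $n$ columns and at least $Rn$ rows, constructible in time polynomial in $n$, such that for all large $n$
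$$\mathrm{TVD}(G_nX,U)\le\frac Kn\qquad\text{for every }X\in\mathcal D_n(\varepsilon,\alpha).$$

*Proof.* Choose $R_1<h_q(\varepsilon)$ and $R_2<1$ with $R_1R_2>R$. Classical concatenated codes [19, 20] provide $\delta\in(0,1)$ and, for every large length, a polynomial-time constructible linear code over $\mathbb F_q$ of rate at least $R_2$ and relative distance at least $\delta$.

By Theorem 2(b), there are an integer $b$ and a matrix $G^{\rm in}$ of size $b'\times b$ and rank $b'\ge R_1b$, whose output is within $\delta/4$ of uniform for every source in $\mathcal D_b(\varepsilon,\alpha)$. This matrix does not depend on $n$.

Divide the input into $N=\lfloor n/b\rfloor$ blocks $B_1,\dots,B_N$ of length $b$. Any remaining symbols are unused, and we condition on them. Apply $G^{\rm in}$ to each block, and then apply the generator matrix of the classical code of length $Nb'$. The composition is $G_n$, and it has at least $Rn$ rows for large $n$.

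Regard the input as $N$ symbols in $\Sigma=\mathbb F_q^b$. We verify the hypotheses of Theorem 1.

- *Conditional bias.* Given the other blocks, every value of a block has probability at least $((1-\varepsilon)/q)^b$. The conditional bias is therefore at most $1-(1-\varepsilon)^b<1$.
- *Roughness.* Given the other blocks, a block belongs to $\mathcal D_b(\varepsilon,\alpha)$. The density $z$ of its image under $G^{\rm in}$ thus has $\operatorname{avg}\sqrt z\ge\operatorname{avg}\min\{z,1\}\ge1-\delta/4$. A further linear map cannot decrease $\operatorname{avg}\sqrt z$. Hence the roughness is at most $\delta/2$.
- *Distance.* A non-zero outer codeword is non-zero on at least $\delta N$ blocks. Since $G^{\rm in}$ has full rank, $d\ge\delta N$ and $A(\delta)=1$.
- *Influence.* The ratio of the conditional probabilities of two values of $B_s$ is a product of at most $b$ ratios of single-symbol conditional probabilities. Changing a coordinate $j\notin B_s$ changes its logarithm by at most $K\sum_{i\in B_s}\Gamma_{ij}$. It therefore changes the conditional law of $B_s$ by at most the same amount in total variation. Summing over $j$ and $s$ gives $J_2\le K\alpha n/N^2=O(1/n)$.

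The result follows from (5) with $\theta_0=\delta/2$ and $\theta=\delta$. ∎

## 6. Non-linear conditioners

It was argued in [2] that non-linear maps are hard to exploit without specific knowledge of the source. For the classes above we can make this precise. The first construction below is a scaled form of the impossibility argument of [5, 6].

**Theorem 4.** Let $\Phi:\mathbb F_q^n\to\mathbb F_q^k$ be any function, with $k\ge1$, and let $0<\tau\le\varepsilon$. There is a source with conditional bias at most $\varepsilon$ and all $\Gamma_{ij}\le\tau$ for which
$$\mathrm{TVD}(\Phi(X),U)\ge\tfrac1{22}\max\{\tau,\varepsilon^n\}.$$
Moreover, if $k\ge Rn$ for a fixed $R>h_q(\varepsilon)$, then one i.i.d. source of conditional bias $\varepsilon$ gives $\mathrm{TVD}(\Phi(X),U)=1-o(1)$.

*Proof.* Choose $S\subset\mathbb F_q^k$ of uniform measure between $1/3$ and $1/2$. Let $g$ be the indicator of $\Phi^{-1}(S)$ and $\beta$ its uniform mean. If $\beta\notin[1/4,3/4]$, the uniform source already has error at least $1/12$. We may thus assume that $\beta(1-\beta)\ge3/16$.

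Consider the source $\mu(x)=q^{-n}\big(1+\frac\tau2(g(x)-\beta)\big)$. It satisfies $|q\pi_i^x(a)-1|\le\tau$, so its conditional bias and all its $\Gamma_{ij}$ are at most $\tau$. It gives $\Phi^{-1}(S)$ probability at least $\beta+3\tau/32$. Hence either this source or the uniform one has error at least $3\tau/64>\tau/22$.

Next, for $x\in\mathbb F_q^n$, consider the source whose coordinates independently equal $x(i)$ with probability $\varepsilon$ and are otherwise uniform. The probability of $\Phi^{-1}(S)$, as a function of $x$, is obtained from $g$ by multiplying each Fourier coefficient by at least $\varepsilon^n$. Its variance is therefore at least $3\varepsilon^{2n}/16$, and some $x$ gives error at least $\sqrt3\,\varepsilon^n/4$.

For the last claim take $x=0$. With probability $1-o(1)$ this source lies in a set of $q^{n(h_q(\varepsilon)+o(1))}$ vectors, whose image has uniform measure $o(1)$. ∎

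Taking $\tau=\alpha/n$ and comparing with Theorem 3 gives the following.

**Corollary 3.** Fix $\varepsilon\in(0,1)$ and $\alpha>0$. For $0<R<h_q(\varepsilon)$, the least worst-case error on $\mathcal D_n(\varepsilon,\alpha)$ among all functions with at least $Rn$ output symbols is $\Theta(1/n)$, and generator matrices attain this order. For $R>h_q(\varepsilon)$ it tends to one.

In the same way, the codes of Corollary 1 are optimal up to a constant factor for sources of conditional bias at most $\varepsilon$ with $J_2\le\tau$, whenever $e^{-cn}\le\tau\le\varepsilon$.

## 7. Conclusions

We have shown that conditioning by a generator matrix does not require independent symbols. Under a bound on the conditional bias, the output error of any specified code is controlled by its weight distribution and the mean influence. When the total influence on each symbol is bounded, generator matrices attain both the best rate and the best order of error available to any deterministic conditioner.

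The results are asymptotic, and the inner block length in Theorem 3 is very large. Theorem 2(a) gives neither an explicit matrix nor a speed of convergence. We have not determined whether generator matrices reach the rate $h_q(\varepsilon)$ when one assumes only that the mean influence tends to zero, nor whether finite energy can be dropped from Theorem 2(a).
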